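\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\arr}[1]{\xrightarrow{#1}}

\title{Limits of Context-Independent and Constant-Depth\\ Kernelization for Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how far a parity game can be shrunk when one player owns only $k\ge 3$ nodes and the priorities lie among $p$ consecutive integers.
Mnich, R\"oglin, and R\"osner gave kernels with about $(p+1)^k$ nodes for general games and about $2^k\min\{k,p\}$ nodes for bipartite games.
The rules behind these bounds are context-independent: they stay correct when an arbitrary game is attached to the $k$ nodes.
Our main result is the optimal number of nodes of a context-independent kernel that gives this player no new nodes.
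It is $\Theta((p+1)^{k-2}/\sqrt k)$ for general games and $\Theta(2^k\min\{1,p/\sqrt k\})$ for bipartite games.
For bipartite games with $p\ge 2k-3$ it is exactly $2^k+k-2$, if dead ends are allowed.
A new reduction rule attains these bounds in polynomial time.

\quad We also show that with new nodes the optimum for general games drops to $(p+1)^{k/2}$, up to a factor polynomial in $k$ and $p$.
Finally, every kernelization by circuits of constant depth and polynomial size, context-independent or not, needs size $(p+1)^{\Omega(k)}$ for general games and $2^{\Omega(k)}$ for bipartite games.
No lower bound uses a complexity assumption.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a parity game~\cite{EJ91}, two players called \emph{even} and \emph{odd} push a token through a finite directed graph.
Every node has an owner, who selects the next edge, and a non-negative integer \emph{priority}.
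We speak of \emph{even nodes} and \emph{odd nodes} according to the owner.
An infinite play goes to the player named by the parity of the largest priority that recurs forever.
We allow dead ends, at which the owner loses.

To solve a game is to find out who wins from a given node.
Jurdzi\'nski, Paterson, and Zwick~\cite{JPZ08} did this for games on $n$ nodes in time $n^{O(\sqrt n)}$, and Calude et al.~\cite{CJKLS17} in quasi-polynomial time.
Preprints from 2026 give polynomial-time algorithms; see Comin~\cite{Com26}, who refines a search procedure due to OpenAI.

Mnich, R\"oglin, and R\"osner~\cite{MRR15} considered unbalanced games, in which one player, say odd, owns only $k$ nodes.
For games with $p$ priorities they obtained the run time $(p+k)^{O(\sqrt k)}n^{O(1)}$.
Their algorithm rests on a \emph{kernelization}, a polynomial-time reduction to an equivalent game whose size depends on the parameters alone.
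Their kernels have
\begin{equation}
\label{eq:mrr}
 (p+1)^k+(p+1)k \qquad\text{and}\qquad k+2^k\min\{k,p\}
\end{equation}
nodes for general games and for bipartite games (where every edge joins nodes of different owners), respectively.

We ask how far the bounds~\eqref{eq:mrr} can be improved.
A polynomial-time solver yields a kernel of constant size, so the question has to concern reductions that do something other than solve the game.
The rules behind~\eqref{eq:mrr} delete dominated edges, merge twins, and shortcut paths of even nodes, and they have two features that a solver lacks.
First, they remain correct when more nodes and edges are attached to the odd nodes.
They can therefore be applied to one component of a larger game before the rest is known.
Second, once long paths of even nodes are gone, they only need to know which types of edges occur, and this can be determined in constant parallel time.
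We show that each feature alone forces exponential size.

\subsection{Our Contributions}
\label{sec:contributions}

A \emph{$(k,p)$-game} is a parity game $G$ whose set of odd nodes is $K=\{1,\dots,k\}$ and whose priorities lie in a set of $p$ consecutive integers.
Any game with $p$ distinct priorities can be renumbered in this way without changing the winners.

A \emph{context} is a parity game $H$ that contains the nodes of $K$, with the same owner and priorities, and is otherwise disjoint from the games it is combined with.
A game $G'$ that also contains $K$, with the same owner and priorities, is a \emph{replacement} for $G$ if, for every context $H$, each node of $H$ has the same winner in $G\cup H$ and in $G'\cup H$.
The replacement is \emph{strict} if it has no odd nodes outside $K$.
A small replacement is in particular a kernel: it has the same winners on $K$ as $G$, and the other winners in $G$ then follow from a one-player game.

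Our first result determines the worst-case size of strict replacements.
The constants hidden in Theorems~\ref{thm:general}--\ref{thm:new} depend on neither $k$ nor $p$.

\begin{theorem}
\label{thm:general}
Let $k\ge3$ and $p\ge1$.
Every $(k,p)$-game has a strict replacement with $O((p+1)^{k-2}/\sqrt k)$ nodes, which can be computed in polynomial time.
There is a $(k,p)$-game all of whose strict replacements have $\Omega((p+1)^{k-2}/\sqrt k)$ nodes.
\end{theorem}

\begin{theorem}
\label{thm:bipartite}
Let $k\ge3$ and $p\ge1$.
Every bipartite $(k,p)$-game has a subgraph that is a strict replacement with at most $\min\{2^k-2,\,O(p2^k/\sqrt k)\}$ even nodes, which can be computed in polynomial time.
There is a bipartite $(k,p)$-game all of whose strict replacements, bipartite or not, have $\Omega(2^k\min\{1,p/\sqrt k\})$ nodes.
If $p\ge 2k-3$, they all have at least $2^k-2$ even nodes.
\end{theorem}

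Thus strict replacements improve the first bound in~\eqref{eq:mrr} by a factor of order $p^2\sqrt k$, and by no more.
In the second bound the factor $\min\{k,p\}$ disappears.
In a bipartite game with arbitrary priorities, the odd player needs at most $2^k-2$ edges in total, whatever is attached to his nodes later.

Our second result is that new odd nodes reduce the number of nodes to roughly its square root, and no further.

\begin{theorem}
\label{thm:new}
Let $k\ge3$ and $p\ge1$.
Every $(k,p)$-game has a replacement with $O(k(p+1)^{\lceil k/2\rceil})$ nodes, which can be computed in polynomial time.
There is a $(k,p)$-game all of whose replacements have $\Omega((p+1)^{k/2-1}/k^{1/4})$ nodes.
\end{theorem}

Our third result involves no contexts.
Encode a game by its adjacency matrix and its priorities in binary, and consider circuits of NOT gates and of AND and OR gates with unbounded fan-in.
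A circuit \emph{compresses} a class of games if any two games in the class that give the same output have the same winner at node~$1$.
Call a game \emph{shallow} if its priorities lie in $\{0,\dots,p-1\}$ and no walk has three consecutive even nodes.

\begin{theorem}
\label{thm:circuits}
For all integers $c,d\ge1$ there is an $\varepsilon>0$ with the following property.
For all $k\ge1/\varepsilon$ and $p\ge1$ there is an $n\ge p$ such that every circuit of depth $d$ with at most $n^c$ gates that compresses the shallow $(k,p)$-games on $n$ nodes has at least $(p+1)^{\varepsilon k}$ outputs.
For $p=1$ this holds even if the circuit only compresses the bipartite ones.
\end{theorem}

A kernelization that preserves the winner of the initial node compresses its inputs.
If it is computed by circuits of constant depth and polynomial size, its kernels therefore have size $(p+1)^{\Omega(k)}$, and size $2^{\Omega(k)}$ on bipartite games.
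For compressing shallow games, the bound is optimal up to the value of $\varepsilon$ (see Sect.~\ref{sec:circuits}).

\subsection{Detailed Comparison with Previous Work}

Replacing a part of a graph so that the answer is preserved in every context is a standard idea in kernelization.
Antipov and Kratsch~\cite{AK25} study it under the name of boundaried kernelization.
Jansen and Wulms~\cite{JW20} prove lower bounds for it by counting equivalence classes, which is also how we obtain the lower bound in Theorem~\ref{thm:new}.
The upper bound in that theorem adapts the splitting of variables that yields circuits with $O(2^{k/2})$ gates of unbounded fan-in~\cite{Dan96}.

For parity games, summaries that record the best priority on the way to each boundary node are used in algorithms for bounded treewidth and DAG-width~\cite{Obd03,BDHK06,FS12}, and in~\cite{MRR15}.
Watanabe~\cite{Wat25} describes an open game by one Pareto front of such summaries per entrance, and he tests a summary by closing the game with dual priorities.
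The contexts in Sect.~\ref{sec:lower-general} use this device, and the lower bound of Theorem~\ref{thm:general} follows from it quite directly.
Keeping a Pareto front for each odd node, however, gives an upper bound that is too large by a factor of $k$.
Our new rule removes this factor by comparing edges that leave \emph{different} odd nodes.
We know of no earlier matching bounds for replacements of games with more than one priority.

If all priorities are $0$, a bipartite game is a definite Horn formula.
In this case the order $2^k/\sqrt k$ is known from Kleitman's theorem on union-free families~\cite{Kle76} and from Alekseev's count of closure systems~\cite{Ale89}.
Our rule then becomes the familiar saturation of premises (see Wild~\cite{Wil17}).
Halving the ground set, as we do when counting, is a classical device in this part of extremal set theory.

Bannach and Tantau~\cite{BT18} study kernels computed in constant depth.
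They obtain subexponential kernels for problems such as vertex cover, and they show that some other problems have no such kernel of any size.
Theorem~\ref{thm:circuits} exhibits a problem for which constant-depth compression is possible, but only to exponential size.
Random restrictions were used against compression by Dubrov and Ishai~\cite{DI06}.
The restrictions we need, and the method of our switching lemma, are due to Ajtai~\cite{Ajt89} and to Beame, Impagliazzo, and Pitassi~\cite{BIP98}.
We include a full proof of the version we use.

\section{Fundamental Properties of Parity Games}
\label{sec:fundamental}

We write $G=(V_0\uplus V_1,E,\pi)$, where $V_0$ contains the even nodes, $V_1$ contains the odd nodes, and $\pi$ gives the priorities.
Every node is won by one of the players, and each player has one positional strategy that wins from all nodes won by that player~\cite{EJ91,GTW02}.
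For a $(k,p)$-game, let $P$ be its interval of $p$ priorities, let $\mu=\min P$, and let $L=P\cup\{\bot\}$.

The \emph{value} of a finite walk is the largest priority on it, not counting its last position.
A walk without edges has value $0$.
The even player's preference among values is the order
\[
 \bot\prec\dots\prec5\prec3\prec1\prec0\prec2\prec4\prec\cdots,
\]
where $\bot$ stands for the absence of a walk.
Vectors are compared coordinatewise.
The symbols $\max$, $\limsup$, and $\le$ always refer to the usual order of the integers.
We need two known facts.

\begin{lemma}
\label{lem:monotone}
Let $a,a',b,b'\in\mathbb N_0$.
If $a\preceq a'$ and $b\preceq b'$, then $\max\{a,b\}\preceq\max\{a',b'\}$.
If two bounded sequences in $\mathbb N_0$ satisfy $a_t\preceq a'_t$ for all $t$, then $\limsup a_t\preceq\limsup a'_t$.
\end{lemma}

\begin{proof}
For the first claim it suffices to treat $b=b'$.
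The claim is clear if $a,a'\le b$ or $a,a'\ge b$.
If $a>b>a'$, then $a$ is odd, and so $a\preceq b$.
If $a'>b>a$, then $a'$ is even, and so $b\preceq a'$.
For the second claim, apply the first to a finite range of indices on which the maximum of each sequence equals its limit superior.
\end{proof}

\begin{lemma}[see~{\cite{BTK51} and~\cite[Ch.~4]{And87}}]
\label{lem:width}
For $q\ge2$ and $r\ge1$, a largest antichain in a product of $r$ chains with $q$ elements each has size $\Theta(q^{r-1}/\sqrt r)$, with absolute constants.
\end{lemma}

Let $G$ be a game with $V_1=K$, and let $e=(i,u)$ be an edge with $i\in K$.
An \emph{excursion} is a walk that starts with $e$, ends in $K$, and has only even nodes in between.
The \emph{profile} of $e$ is the vector $a$ in which $a_j$, for $j\in K$, is the $\preceq$-largest value of an excursion ending at $j$, or $\bot$ if there is none.
The edge $e$ is \emph{void} if $a_i$ is even, or if some infinite walk from $u$ inside $V_0$ is won by the even player.
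After a non-void edge, the even player loses unless she completes an excursion, and all excursions back to $i$ have odd values.

The \emph{move} of a non-void edge is the pair $(i,a)$, where $a$ is its profile with $a_i$ reset to $\bot$.
Void edges have no move.
All moves can be found in polynomial time by graph searches, one priority at a time.

Conversely, let $M$ be a set of pairs $(i,a)\in K\times L^K$ in which $a_i=\bot$ and all entries other than $\bot$ are at least $\pi(i)$.
Following~\cite{MRR15}, we build a game $G[M]$ with odd nodes $K$.
For $c\in P$ and $j\in K$ it has an even \emph{relay node} $v(c,j)$ of priority $c$, whose only edge leads to $j$.
For $(i,a)\in M$ it has an even node of priority $\mu$, with an edge from $i$ and an edge to $v(a_j,j)$ whenever $a_j\ne\bot$.
Unused relay nodes may be omitted.
The game $G[M]$ has at most $k+pk+|M|$ nodes, and its set of moves is $M$.

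To compare sets of moves we use a relational form of progress measures~\cite{Jur00}.
A \emph{certificate} consists of a set $W\subseteq K$ and a set of arrows $i\arr{c}j$, with $i,j\in W$ and $c\in\mathbb N_0$, such that
\begin{itemize}
 \item[(C1)] $i\arr{c}j$ and $c\preceq c'$ imply $i\arr{c'}j$;
 \item[(C2)] $i\arr{c}j$ and $j\arr{c'}l$ imply $i\arr{\max\{c,c'\}}l$;
 \item[(C3)] $i\arr{c}i$ implies that $c$ is even.
\end{itemize}
It \emph{satisfies} a move $(i,a)$ if $i\notin W$, or if $i\arr{a_j}j$ for some $j$ with $a_j\ne\bot$.
Two collections of moves are \emph{equivalent} if the certificates satisfying all moves of one are exactly those satisfying all moves of the other.

\begin{lemma}
\label{lem:certificate}
Let $G$ and $G'$ both have $K$ as their set of odd nodes, with the same priorities on $K$.
If their sets of moves are equivalent, then $G'$ is a strict replacement for $G$.
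\end{lemma}

\begin{proof}
Fix a context $H$.
Let $U$ be the set of nodes won by the even player in $G\cup H$, and let $\tau$ be a positional strategy that wins from all of them.
Walks that start in $U$ and follow $\tau$ stay in $U$; we call them $\tau$-walks.
By symmetry it suffices to show that she also wins $G'\cup H$ from every node of $H$ in $U$.

Put $W=U\cap K$, and let $i\arr{c}j$ if some $\tau$-walk from $i$ to $j$ has at least one edge and value $\preceq c$.
Then (C1) is clear and (C2) follows from Lemma~\ref{lem:monotone}.
Condition (C3) holds because a closed $\tau$-walk can be repeated forever and thus has an even value.
Consider a non-void edge of $G$ with move $(i,a)$ and $i\in W$.
After this edge, $\tau$ completes an excursion to some $j$.
We have $j\ne i$, since otherwise the excursion would be a closed $\tau$-walk of odd value.
Hence $i\arr{a_j}j$.
The certificate therefore satisfies all moves of $G$, and so all moves of $G'$.

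In $G'\cup H$, the even player follows $\tau$ on the nodes of $H$.
Suppose that her opponent takes, at some $i\in W$, an edge of $G'$ that is not in $H$.
If the edge is void, she either wins among the even nodes of $G'$ or returns to $i$ by an excursion of even value.
If it has the move $(i,a)$, she picks $j$ with $i\arr{a_j}j$ and goes there by an excursion of value $a_j$.
All nodes of $H$ that are visited lie in $U$, and she is never stuck.

It remains to consider a play that is an infinite sequence of segments, each an edge of $H$ or an excursion in $G'$.
Replace each excursion after a void edge by a walk without edges.
Replace each other excursion, of value $a_j$, by a $\tau$-walk with the same ends and value $\preceq a_j$.
No segment value grows with respect to $\preceq$.
The result is a $\tau$-walk, so the limit superior of the new segment values is even (it is $0$ if this walk is finite).
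By Lemma~\ref{lem:monotone} the limit superior of the old values is even as well.
\end{proof}

\section{Kernelization of Parity Games}
\label{sec:kernel}

We list the moves of all non-void edges of a $(k,p)$-game $G$ and modify the list by two rules.
The first is domination, as in~\cite{MRR15}.
The second gives the even player an additional option that is of no use to her: a detour through a node $i$ from which her opponent can force an outcome she could have had anyway.
It deletes nothing, but it makes more moves comparable.

\begin{description}
 \item[Rule 1.] If $(i,a)$ and $(i,b)$ are two members of the list with $a\preceq b$, delete $(i,b)$.
 \item[Rule 2.] Let $(i,a)$ and $(j,b)$ be members with $i\ne j$, and let $c\in P$ satisfy $b_i\prec c$.
 Suppose that $\max\{c,a_l\}\preceq b_l$ for all $l\neq j$ with $a_l\ne\bot$, and that $a_j=\bot$ or $\max\{c,a_j\}$ is odd.
 Then change $b_i$ to $c$.
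\end{description}

\begin{lemma}
\label{lem:rules}
After any sequence of applications of the rules, let $M$ consist of the original versions of the moves that remain.
Then $M$ is equivalent to the set of all moves of $G$.
\end{lemma}

\begin{proof}
We first show that each rule yields an equivalent list.
By (C1), a satisfied move stays satisfied when its entries are raised with respect to $\preceq$.
This settles Rule~1 and one direction for Rule~2.

For the other direction, let a certificate satisfy $(i,a)$ and the new version of $(j,b)$.
It clearly satisfies the old version unless $j\arr{c}i$.
In that case $i\in W$, so $i\arr{a_l}l$ for some $l\ne i$, and (C2) gives $j\arr{\max\{c,a_l\}}l$.
By (C3) and the last hypothesis of the rule, $l\ne j$.
Now (C1) gives $j\arr{b_l}l$, so the old version is satisfied.

Finally, a certificate that satisfies $M$ satisfies the final list, because entries were only raised.
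It therefore satisfies all moves of $G$.
The converse holds since $M$ consists of moves of $G$.
\end{proof}

In both of the following subsections we split $K$ into two halves, of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$.

\subsection{General Parity Games}

\begin{lemma}
\label{lem:upper-general}
If Rule~1 does not apply and Rule~2 does not apply with $c=\mu$, then the list has $O((p+1)^{k-2}/\sqrt k)$ members.
\end{lemma}

\begin{proof}
Let $Z=\{z\in L\mid z\prec\mu\}$.
This set consists of $\bot$ and the odd priorities in $P$ above $\mu$, so $|Z|\ge(p+1)/4$.
Let $A$ be either half of $K$ and $B$ the other.
It suffices to count the members $(i,a)$ with $i\in A$.
Such a member \emph{fits} a vector $y\in L^A$ if $y_i\in Z$ and $y_l=a_l$ for all $l\in A\setminus\{i\}$.
It fits exactly $|Z|$ vectors.

Suppose that two members $(i,a)$ and $(j,b)$ fit the same $y$ and that $a_l\preceq b_l$ for all $l\in B$.
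Then $a_l\preceq b_l$ for all $l\notin\{i,j\}$.
If $i=j$, Rule~1 applies.
If $i\ne j$, then $b_i=y_i\in Z$ and $a_j=y_j\in Z$.
As $\max\{\mu,c\}=c$ for all $c\in P$, Rule~2 applies with the priority $\mu$.

Hence the members that fit a given $y$ have distinct restrictions to $B$, and these form an antichain in $L^B$.
By Lemma~\ref{lem:width}, the number of members with $i\in A$ is at most
\[
 \frac{(p+1)^{|A|}}{|Z|}\cdot O\!\left(\frac{(p+1)^{|B|-1}}{\sqrt{|B|}}\right)=O\!\left(\frac{(p+1)^{k-2}}{\sqrt k}\right).\qedhere
\]
\end{proof}

\subsection{Bipartite Parity Games}

In a bipartite game, the move of an edge $(i,u)$ has the entry $c=\max\{\pi(i),\pi(u)\}$ on a set $S\subseteq K\setminus\{i\}$ and $\bot$ elsewhere.
We record it as the triple $(i,c,S)$.
If $S=\emptyset$, we record the $\preceq$-least element of $P$ as its $c$.

Suppose that two members $(i,c,S)$ and $(j,c',T)$ satisfy $c\preceq c'$, $S\subseteq T$, and $i\notin T$.
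If $i=j$, Rule~1 deletes the second.
If $i\ne j$, then $j\notin S$ and $\max\{c,c'\}\preceq c'$, so Rule~2 with the priority $c'$ turns the second into $(j,c',T\cup\{i\})$.
We call the list \emph{reduced} when no such pair is left.

\begin{lemma}
\label{lem:upper-bipartite}
A reduced list has at most $\min\{2^k-2,\,O(p2^k/\sqrt k)\}$ members.
\end{lemma}

\begin{proof}
Any two different members $(i,c,S)$ and $(j,c',T)$ satisfy
\begin{equation}
\label{eq:reduced}
 c\preceq c'\ \text{ and }\ S\subseteq T\quad\Longrightarrow\quad i\in T .
\end{equation}
Since $\preceq$ is total and $i\notin S$, no two members have the same set.
The set $K$ does not occur.
If $\emptyset$ does not occur either, there are at most $2^k-2$ members.
If $(i,c,\emptyset)$ is a member, then all other sets contain $i$ by~\eqref{eq:reduced}, and there are at most $2^{k-1}\le2^k-2$ members.

For the second bound, let $A$ be either half of $K$ and $B$ the other.
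Fix $c\in P$ and $Y\subseteq A$, and consider the members $(i,c,S)$ with $i\in A$ and $S\cap A=Y$.
Each has $i\notin Y$, so by~\eqref{eq:reduced} their sets $S\cap B$ form an antichain.
By Lemma~\ref{lem:width} there are $O(2^{|B|}/\sqrt k)$ of them.
Summing over $c$, $Y$, and the two halves gives the claim.
\end{proof}

\section{Lower Bounds for Strict Replacements}
\label{sec:lower}

The games constructed in this section have $P=\{0,\dots,p-1\}$, and the nodes of $K$ have priority $0$ throughout.
In particular, the profile of an edge $(i,u)$ depends only on $u$.
Replacements may use arbitrary priorities.

\subsection{General Parity Games}
\label{sec:lower-general}

For a priority $b$, let $b^*=b+1$ if $b$ is even and $b^*=b-1$ if $b$ is odd.
Checking both cases shows that, for all $c\in\mathbb N_0$,
\begin{equation}
\label{eq:dual}
 \max\{c,b^*\}\text{ is odd}\iff c\preceq b .
\end{equation}
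For $x\in L^{k-1}$, let $H(x)$ be the context that has, for each $j<k$ with $x_j\ne\bot$, a path from $j$ to $k$ through one new even node of priority $x_j^*$.

\begin{lemma}
\label{lem:test-general}
Let $G$ be a game with $V_1=K$ in which all edges leaving $1,\dots,k-1$ are void.
The odd player wins $G\cup H(x)$ from $k$ if and only if some non-void edge of $G$ leaving $k$ has a profile $a$ with $a_j\preceq x_j$ for all $j<k$.
\end{lemma}

\begin{proof}
If there is such an edge, he always takes it at $k$, and he returns to $k$ through $H(x)$ when an excursion ends elsewhere.
By~\eqref{eq:dual}, every round from $k$ to $k$ has an odd value, and he wins.

Otherwise the even player answers a void edge by winning inside $V_0$ or by returning to its source with an even value.
She answers a non-void edge of $G$ by an excursion of value $a_j\succ x_j$ to some $j<k$.
From there the play can get back to $k$ only through the priority $x_j^*$.
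By~\eqref{eq:dual}, every round from $k$ to $k$ has an even value.
If the play never returns to $k$, then her opponent gets stuck or takes only void edges from then on, and she also wins.
\end{proof}

For an antichain $\mathcal A\subseteq L^{k-1}$, let $G_{\mathcal A}=G[M]$ with $M=\{(k,(a,\bot))\mid a\in\mathcal A\}$.

\begin{lemma}
\label{lem:lower-general}
Every strict replacement $G'$ for $G_{\mathcal A}$ has at least $|\mathcal A|$ nodes.
\end{lemma}

\begin{proof}
For $j<k$, consider the context in which all nodes of $K\setminus\{j\}$ have an edge to an even dead end.
With $G_{\mathcal A}$, the odd player is stuck at $j$.
With $G'$, a non-void edge leaving $j$ would let him win from $j$.
So Lemma~\ref{lem:test-general} applies to $G'$ as well as to $G_{\mathcal A}$.

For each $a\in\mathcal A$, the context $H(a)$ now shows that $G'$ has a non-void edge leaving $k$ whose profile is $\preceq a$ on the first $k-1$ coordinates.
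Suppose that one edge serves two different vectors $a,b\in\mathcal A$, and let $x$ be their coordinatewise $\preceq$-minimum.
Then the odd player wins $G'\cup H(x)$ from $k$, and hence also $G_{\mathcal A}\cup H(x)$.
Some member of $\mathcal A$ thus lies below both $a$ and $b$, which is impossible in an antichain.
So $k$ has at least $|\mathcal A|$ out-neighbors in $G'$.
\end{proof}

\subsection{Bipartite Parity Games}

Let $T\subsetneq K$ and let $b\ge0$ be even.
The context $H(T,b)$ has all edges between distinct nodes of $K\setminus T$.
It also has one even node of priority $b+1$, with edges from all nodes of $T$ and one edge into $K\setminus T$.
An edge $(i,u)$ with profile $a$ is \emph{$(T,b)$-critical} if it is not void, $i\in K\setminus T$, and every even entry $a_j$ has $j\in T$ and $a_j\le b$.

\begin{lemma}
\label{lem:test-bipartite}
Let $G$ be a game with $V_1=K$.
\begin{itemize}
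 \item[(a)] If $G$ has a $(T,b)$-critical edge, the odd player wins $G\cup H(T,b)$ from all nodes of $K$.
 \item[(b)] If $G$ has neither a $(T,b)$-critical nor a $(\emptyset,0)$-critical edge, the even player wins $G\cup H(T,b)$ from all nodes of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The odd player repeatedly walks through the context to the source of the critical edge and takes that edge.
The excursion that follows has an odd value, or it has an even value at most $b$ and ends in $T$.
In the latter case he returns through the priority $b+1$.
Every round thus has an odd value.

(b) The even player answers void edges as in Lemma~\ref{lem:test-general}.
Since no edge is $(\emptyset,0)$-critical, she can answer every non-void edge of $G$ by an excursion of even value.
If the edge leaves $K\setminus T$, she can moreover ensure that the excursion ends in $K\setminus T$ or has value at least $b+2$.
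Cut the play at its visits to $K$.
The only segments of odd value pass through the node of priority $b+1$ in the context, and they lead from $T$ to $K\setminus T$.
If there are infinitely many of them, then infinitely many segments lead from $K\setminus T$ to $T$, and these have even values of at least $b+2$.
So she wins.
\end{proof}

For $1\le s\le t\le k-1$, let $\mathcal F=\{S\subseteq K\mid s\le|S|\le t\}$ and $b(S)=2(t-|S|)$.
The bipartite game $G_{s,t}$ has one even node of priority $b(S)$ for each $S\in\mathcal F$.
This node has edges to all nodes of $S$ and one incoming edge, from an arbitrary node of $K\setminus S$.

\begin{lemma}
\label{lem:lower-bipartite}
Every strict replacement $G'$ for $G_{s,t}$ has at least $|\mathcal F|$ nodes.
If $t\ge2$, it has at least $|\mathcal F|$ even nodes.
\end{lemma}

\begin{proof}
The game $G_{s,t}$ has no $(\emptyset,0)$-critical edge.
By Lemma~\ref{lem:test-bipartite} for the context $H(\emptyset,0)$, neither has $G'$.
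The same lemma then shows that, for all $T$ and $b$, either both games have a $(T,b)$-critical edge or neither has.
That is,
\begin{equation}
\label{eq:critical}
 G'\text{ has a $(T,b)$-critical edge}\iff\text{some }R\in\mathcal F\text{ has }R\subseteq T\text{ and }b(R)\le b .
\end{equation}
For each $S\in\mathcal F$, choose an $(S,b(S))$-critical edge $(i_S,u_S)$ of $G'$.

Suppose that $u_S=u_{S'}$ with $S\ne S'$ and $|S|\ge|S'|$.
The two edges have the same profile, so $(i_S,u_S)$ is $(S\cap S',b(S))$-critical.
By~\eqref{eq:critical}, some $R\in\mathcal F$ has $R\subseteq S\cap S'$ and $b(R)\le b(S)$.
But $|R|<|S|$ gives $b(R)>b(S)$.
Hence the nodes $u_S$ are distinct.

If $u_S\in K$, then $(i_S,u_S)$ is $(\{u_S\},0)$-critical, and~\eqref{eq:critical} forces $t=1$.
\end{proof}

Our two theorems on strict replacements now follow.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Rule~1, and Rule~2 with $c=\mu$, as long as possible.
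Each entry changes at most once, so this takes polynomial time.
Let $M$ be as in Lemma~\ref{lem:rules}.
By Lemmas~\ref{lem:certificate} and~\ref{lem:rules}, $G[M]$ is a strict replacement.
Its size is bounded by Lemma~\ref{lem:upper-general}, since $k+pk=O((p+1)^{k-2}/\sqrt k)$ for $k\ge3$.
For the lower bound, apply Lemma~\ref{lem:lower-general} to a largest antichain in $L^{k-1}$ and use Lemma~\ref{lem:width}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bipartite}]
A reduced list is reached in polynomial time, since every step deletes a member or enlarges its set.
Keep $K$, the edges $(i,u)$ whose moves remain, their endpoints $u$, and all edges leaving these endpoints.
The moves of this subgraph form the set $M$ of Lemma~\ref{lem:rules}.
So it is a strict replacement by Lemma~\ref{lem:certificate}, and Lemma~\ref{lem:upper-bipartite} bounds its number of even nodes.

For the lower bound, let $s,\dots,t$ be the $\min\{\lceil p/2\rceil,k-1\}$ integers in $\{1,\dots,k-1\}$ closest to $k/2$.
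The priorities of $G_{s,t}$ are at most $2(t-s)\le p-1$.
Binomial coefficients $\binom kr$ with $|r-k/2|\le\sqrt k$ and $0\le r\le k$ are $\Omega(2^k/\sqrt k)$, so $|\mathcal F|=\Omega(2^k\min\{1,p/\sqrt k\})$.
If $p\ge2k-3$, then $s=1$, $t=k-1\ge2$, and $|\mathcal F|=2^k-2$.
Lemma~\ref{lem:lower-bipartite} completes the proof.
\end{proof}

\section{Replacements with New Odd Nodes}
\label{sec:new}

With additional nodes, the odd player can announce a move in two halves.

\begin{proof}[Proof of Theorem~\ref{thm:new}]
By Lemma~\ref{lem:certificate} we may start from $G[M]$, where $M$ is the set of all moves of $G$.
Split $K$ into halves $A$ and $B$, and write each move as $(i,\alpha,\beta)$ with $\alpha\in L^A$ and $\beta\in L^B$.
Keep $K$ and the relay nodes.
For all $(i,\alpha)$ and all $\beta$ that occur, add even nodes $u_{i,\alpha}$ and $w_\beta$ and an odd node $o_{i,\alpha}$, all of priority $\mu$.
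For each move add the path $i,u_{i,\alpha},o_{i,\alpha},w_\beta$.
Finally, let $u_{i,\alpha}$ have edges to the nodes $v(\alpha_j,j)$ and let $w_\beta$ have edges to the nodes $v(\beta_j,j)$, for all entries other than $\bot$.
This game has $O(k(p+1)^{\lceil k/2\rceil})$ nodes.

In either game, a positional strategy of the odd player that does not use a context edge at $i$ selects one move $(i,\alpha,\beta)$, and any move can be selected independently at each $i$.
The walks then available from $i$ to the next node of $K$ have the same ends and values in both games, and the even player loses if she takes none of them.
By positional determinacy, the nodes of every context have the same winners.

For the lower bound, let $\mathcal A$ be a largest antichain in $L^{k-1}$, where $P=\{0,\dots,p-1\}$, and let $\omega=|\mathcal A|$.
Since $k\ge3$, we have $\omega\ge p+1$.
For $\mathcal B\subseteq\mathcal A$ and $a\in\mathcal A$, Lemma~\ref{lem:test-general} shows that the odd player wins $G_{\mathcal B}\cup H(a)$ from $k$ exactly if $a\in\mathcal B$.
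So the contexts $H(a)$ distinguish all $2^\omega$ games $G_{\mathcal B}$.

Suppose that each of these games has a replacement with at most $N$ nodes.
Adding isolated nodes, we may assume that its node set is $\{1,\dots,N\}$.
The contexts $H(a)$ use no priority above $p$.
We may therefore renumber the larger priorities of a replacement into $\{p+1,\dots,p+2N\}$, preserving order and parity, without changing a winner in these contexts.
Counting edge sets, owners, and priorities gives
\[
 \omega\le N^2+N\log_2(2p+4N+2).
\]
If $N\le\sqrt\omega$, the right-hand side is at most $N(\sqrt\omega+\log_2(6\omega))=O(N\sqrt\omega)$.
In any case $N=\Omega(\sqrt\omega)$, and Lemma~\ref{lem:width} gives the claim.
\end{proof}

\section{Kernelization in Constant Depth}
\label{sec:circuits}

We first note that shallow $(k,p)$-games on $n\ge p$ nodes can be compressed to $(p+1)^{O(k)}$ bits in constant depth and polynomial size.
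If $n\le k(p+1)^k$, output the input.
Otherwise, output the priorities of $K$ and one bit for each possible move, telling whether it occurs.
These bits have constant-depth circuits because excursions have at most three edges.
By Lemma~\ref{lem:certificate} they determine the winner at node~$1$.

For the lower bound we let games follow pointers.
Let $X_0,\dots,X_h$ be disjoint \emph{layers} of $N$ \emph{points} each, and fix $x_0\in X_0$ and $y\in X_h$.
An input consists of bijections $f_t\colon X_{t-1}\to X_t$ for $t=1,\dots,h$, given as permutation matrices.
Put $x_t=f_t(x_{t-1})$.
The following lemma is proved in Sect.~\ref{sec:pointer}.

\begin{lemma}
\label{lem:pointer}
For all $c,d\ge1$ there are $h$, $N_0$, and $\delta>0$ such that the following holds for $N\ge N_0$.
Every circuit of depth $d$ with at most $N^c$ gates whose output determines whether $x_h=y$ has at least $N^\delta$ outputs.
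\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Take $h$, $N_0$, and $\delta$ from Lemma~\ref{lem:pointer} for the parameters $3c+6$ and $d+1$.
Put
\[
 q=\max\Big\{2,\Big\lfloor\frac p{2h}\Big\rfloor\Big\},\qquad D=\Big\lfloor\frac{k-1}{2h}\Big\rfloor,\qquad N=q^D,\qquad n=N^3 .
\]
Then $p+1\le4hq\le q^{\log_2(8h)}$.
There is a $k_0$, depending only on $c$ and $d$, such that $k\ge k_0$ implies $D\ge k/(4h)$ and $N\ge\max\{N_0,k,p,h+3\}$.
We name the points of each layer by the vectors in $\{0,\dots,q-1\}^D$, and write $x[l]$ for the $l$-th digit of $x$.
We build a shallow game that the odd player wins from node~$1$ exactly if $x_h=y$.
Priorities are $0$ unless stated otherwise.

\medskip
\noindent\emph{Case $p<4h$.}
Here $q=2$.
Besides node~$1$, take odd nodes $o(t,l,\beta)$ for $1\le t\le h$, $1\le l\le D$, and $\beta\in\{0,1\}$.
Take an even dead end $u(x_0)$.
For $t\ge1$ and $x\in X_t$, take an even node $u(x)$ with edges to $o(t,l,x[l])$ for all $l$.
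The node $o(t,l,\beta)$ has an edge to each existing node $u(x)$ with $x\in X_{t-1}$ and $f_t(x)[l]=\beta$.
Node~$1$ has a single edge, to $u(y)$.

This game is bipartite and acyclic.
By induction on $t$, the odd player wins from $o(t,l,\beta)$ exactly if $x_t[l]=\beta$, and from $u(x)$ with $x\in X_t$ exactly if $x=x_t$.

\medskip
\noindent\emph{Case $p\ge4h$.}
Here $2hq\le p$, and we store digits in priorities.
For $1\le t\le h$ and $0\le\beta<q$, let
\[
 \lambda(t,\beta)=2q(h-t)+2\beta+1\le p-1 .
\]
Extend every name $x$ to $2D$ digits by $x[D+l]=q-1-x[l]$.
If $x\ne x'$, then $x[l]>x'[l]$ for some $l\le2D$.

Besides node~$1$, take odd nodes $o(t,l)$ for $1\le t\le h$ and $1\le l\le2D$, and take all relay nodes.
The node $o(t,l)$ has an edge to an even node $u(t,l,x)$ for each $x\in X_{t-1}$; for $t=1$ we use only $x=x_0$.
From $u(t,l,x)$ the even player can go, through a relay node,
\begin{itemize}
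 \item to node~$1$ with the odd priority $\lambda(t,f_t(x)[l])$, or,
 \item if $t\ge2$, to any $o(t-1,l')$ with the even priority $\lambda(t-1,x[l'])-1$.
\end{itemize}
Node~$1$ has a single edge.
It leads to an even node from which she can go to any $o(h,l')$, through a relay node of priority $\lambda(h,y[l'])-1$.

Every play from these nodes reaches node~$1$.
Consider the finite game that ends there, in which the even player maximizes the value of the walk with respect to $\preceq$ and the odd player minimizes it.
We claim that its value from $o(t,l)$ is $\lambda(t,x_t[l])$.
This is clear for $t=1$.
For $t\ge2$, by induction and Lemma~\ref{lem:monotone}, going from $u(t,l,x)$ to $o(t-1,l')$ yields
\[
 \max\{\lambda(t-1,x[l'])-1,\ \lambda(t-1,x_{t-1}[l'])\}.
\]
This number is even if $x[l']>x_{t-1}[l']$.
Otherwise it is odd and larger than every $\lambda(t,\beta)$.
So the even player obtains an even value if $x\ne x_{t-1}$.
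If $x=x_{t-1}$, her best choice is to go to node~$1$, which yields $\lambda(t,x_t[l])$.
This proves the claim.

The same computation shows that a round from node~$1$ back to itself has an odd value under optimal play exactly if $y=x_h$.
The player whom this value favors wins the parity game by playing every round optimally.

\medskip
In both cases we add isolated nodes to obtain exactly $k$ odd nodes and $n$ nodes in total.
The priorities are fixed, and each entry of the adjacency matrix is a constant or an OR of input bits.
A compressing circuit thus gives a circuit as in Lemma~\ref{lem:pointer}, of depth $d+1$ and with at most $N^{3c+6}$ gates.
Its number of outputs is at least
\[
 N^\delta\ge(p+1)^{\delta k/(4h\log_2(8h))}.
\]
We take $\varepsilon=\min\{1/k_0,\ \delta/(4h\log_2(8h))\}$.
For $p=1$ the first case applies, and the games are bipartite.
\end{proof}

\section{Analysis of Pointer Chasing}
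\label{sec:pointer}

We view an input as a set of \emph{arcs} that forms a perfect matching between each pair of consecutive layers.
It splits into $N$ disjoint paths from $X_0$ to $X_h$, which we call \emph{threads}, and $N$ is its \emph{width}.
A \emph{partial input} is a set of arcs that forms a matching between each pair of consecutive layers.
Every partial input extends to an input.
Two sets of arcs are \emph{separate} if no point lies on an arc of each.

A Boolean function of the input has \emph{query depth} at most $w$ if it is computed by a decision tree that asks for at most $w$ successors or predecessors of points.
A \emph{restriction to width $N'$} is a set $\rho$ of $N-N'$ disjoint threads.
The remaining points are \emph{free}, and the inputs that contain $\rho$ correspond to the inputs of width $N'$ on the free points.
Restrictions do not increase query depth.

It is essential that $w'$ and $\gamma$ in the next lemma do not depend on $h$.

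\begin{lemma}
\label{lem:switching}
For all integers $w,r\ge1$ there are $w'\ge w$ and $\gamma>0$ such that the following holds for every $h\ge1$.
Let $F$ be an OR of functions of query depth at most $w$, and let $\rho$ be a uniformly random restriction to width $N'=\lfloor N^\gamma\rfloor$.
Then $F$ restricted by $\rho$ has query depth above $w'$ with probability $O(N^{1-r})$, where the constant depends only on $w$, $r$, and $h$.
\end{lemma}

\begin{proof}
Put $q_0=0$ and $q_{s+1}=q_s+4w(r+2q_s)$.
Let $w'=q_w$, $t=w'+wr$, and $\gamma=1/(2t)$.
We may assume that $N$ is so large that $2t\le N'\le N/2$.

The accepting paths of the decision trees give an ordered list of \emph{terms}.
These are partial inputs with at most $w$ arcs, and $F=1$ exactly if the input contains a term.
Given $\rho$ and a partial input $Q$ on the free points, a term $T$ is \emph{open} if $\rho\cup Q\cup T$ is a partial input.
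Its \emph{rest} $T\setminus(\rho\cup Q)$ then lies on the free points.
Call $\rho$ \emph{bad} if there is such a $Q$, with at most $w'$ arcs, for which
\begin{itemize}
 \item no term is contained in $\rho\cup Q$, and
 \item there are $r$ open terms whose rests $\sigma_1,\dots,\sigma_r$ are separate from each other and from $Q$.
\end{itemize}

\noindent\emph{If $\rho$ is not bad, the query depth is at most $w'$.}
We query in phases, and $Q$ is the set of arcs learned so far.
We maintain that after $s$ phases at most $q_s$ queries have been made and every open term has a rest of at most $w-s$ arcs.
If a term is contained in $\rho\cup Q$, we answer $1$.
If no term is open, we answer $0$.

Otherwise we choose a maximal family of open terms with pairwise separate rests.
At most $2q_s$ of these rests share a point with $Q$, and fewer than $r$ do not.
We ask for the successor and the predecessor of each of their points, which takes at most $4w(r+2q_s)$ queries.
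By maximality, the rest of every open term has an arc at one of these points.
That arc is now in $Q$, or else the term is no longer open.
This maintains the invariant, and we answer after at most $w$ phases.

\medskip
\noindent\emph{Few restrictions are bad.}
Let $\rho$ be bad, and fix $Q,\sigma_1,\dots,\sigma_r$ as above.
Their union is a partial input with at most $t$ arcs, so it consists of at most $t$ disjoint paths on at most $2t$ points.
Choose $t$ disjoint threads on the free points so that each of these paths lies on a thread of its own.
This means filling at least $(h+1)t-2t$ positions, with at least $N'-t\ge N'/2$ choices for each.
Hence there are at least $(N'/2)^{(h-1)t}/t!$ such sets of \emph{added} threads.
Each gives a different restriction $\rho'\supseteq\rho$ to width $N'-t$.

We describe how to recover $\rho$ from $\rho'$.
Let $J$ consist of $\rho$, $Q$, and the added threads that contain no arc of $Q$.
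Repeat the following step $r$ times.
Take the first term contained in $J$.
It is not contained in $\rho\cup Q$, so one of its arcs lies on an added thread without arcs of $Q$.
Record the position of this arc in the term, and delete that thread from $J$.
A suitable term always exists, since fewer than $r$ deletions leave some $\sigma_s$ intact.

In addition, record the other $t-r$ added threads, and record for each of them which of its arcs belong to the initial set $J$.
From $\rho'$ and this information one can construct $J$, repeat the $r$ steps, and so find all added threads and $\rho$.
For a given $\rho'$ there are at most $w^r(2^hN)^{t-r}$ possible records.

The number of restrictions to width $\ell$ is $R(\ell)=\binom N\ell^{h+1}((N-\ell)!)^h$.
For $1\le\ell\le N'$ we have
\[
 \frac{R(\ell-1)}{R(\ell)}=\frac{\ell^{h+1}}{N-\ell+1}\le\frac{2(N')^{h+1}}N .
\]
The fraction of bad restrictions is therefore at most
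\[
 \left(\frac{2(N')^{h+1}}N\right)^{t}\cdot\frac{w^r(2^hN)^{t-r}\;t!}{(N'/2)^{(h-1)t}}
 =O\big((N')^{2t}N^{-r}\big)=O(N^{1-r}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pointer}]
Let the circuit have $g$ outputs.
By renaming points we obtain, for every pair in $X_0\times X_h$, a copy of the circuit whose output determines whether this pair lies on one thread.
All copies together have at most $N^{c+2}$ gates.

Put $w_0=1$ and $\alpha_0=1$.
Given $w_s$ and $\alpha_s$, choose $r$ with $(r-1)\alpha_s>c+2$, take $w'$ and $\gamma$ from Lemma~\ref{lem:switching} for $w_s$ and $r$, and put $w_{s+1}=w'$ and $\alpha_{s+1}=\alpha_s\gamma/2$.
These numbers do not depend on $h$, so we may set $w=w_d$ and $h=2w+1$.

We claim that for large $N$ and each $s\le d$ there is a restriction to width at least $N^{\alpha_s}$ under which all gates of depth at most $s$ have query depth at most $w_s$.
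Input bits have query depth $1$, which is the case $s=0$.
For the step, note that negation preserves query depth, so Lemma~\ref{lem:switching} applies to AND gates as well as OR gates.
A further random restriction fails for some gate of depth $s+1$ with probability $O(N^{c+2-(r-1)\alpha_s})$, which is below $1$ for large $N$.
This proves the claim.

Take the restriction for $s=d$, and let $N^*\ge N^{\alpha_d}$ be its width.
From now on we consider only free points.
Choose $x\in X_0$ and $x'\in X_h$.
The copy for this pair gives $g$ decision trees of depth at most $w$, whose results determine whether $x$ and $x'$ lie on one thread.

Suppose that $2gw+2<N^*$.
Run the trees in parallel for $w$ rounds, with at most one query per tree in each round.
Call a point \emph{fresh} if it differs from $x$ and $x'$, lies on no arc revealed so far, and is not queried in the current round.
Go through the queries of a round one by one, and answer with a fresh point whenever the answer is not yet determined.
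At most $2gw+2$ points are ever not fresh, so every layer always contains a fresh point.

The revealed path that starts at $x$ gains at most one arc per round, and so does the one that ends at $x'$.
In the end, the former stops in a layer of index at most $w$, and the latter begins in a layer of index at least $w+1$.
Using fresh points we can join the two paths.
We can also continue the former to a point of $X_h$ other than $x'$.
Both partial inputs extend to inputs, and all trees give the same results on these two inputs.
This is a contradiction.

Hence $g\ge(N^*-2)/(2w)$, which is at least $N^{\alpha_d/2}$ for large $N$.
We take $\delta=\alpha_d/2$.
\end{proof}

\end{document}
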